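# The Possible Shapes of Learning Curves for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected test loss of one-pass stochastic gradient descent (SGD) on a linear model is fixed by the moments of the data up to order four, and it need not be monotone. We determine how far from monotone it can be when the learning rate is constant and a fixed fraction of the stability threshold. For arbitrary features there is a universal band limit. On the clock $s=(\log t/2\pi)^2$, the late-time shapes of bounded learning curves are exactly the bounded nonnegative functions with no frequency above one cycle per unit. Two rare outliers added to a power-law Gaussian model suffice to realize them. We also show that the largest possible number of peaks of height $\delta$ in $T$ steps is $(1+o(1))\log^2T/(4\pi^2)$. The constant does not depend on $\delta$, the batch size or the stability margin. By contrast, the largest number of peaks is $\Theta(1/\delta)$ for Gaussian features and $\Theta(\delta^{-1}\log(1/\delta))$ under the usual regularity condition on fourth moments, however long training runs.

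## 1 Introduction

Gradient descent on a population square loss never increases that loss at a stable learning rate. One-pass SGD follows the same gradient on average and never reuses a sample, so any rise in its expected test loss comes from sampling noise. How complicated a curve can this noise produce?

Bordelon & Pehlevan (2022) computed the expected loss at three levels of generality. They gave an exact formula for Gaussian features, an exact formula for arbitrary features in terms of the fourth moment tensor, and a Gaussian-type upper bound under a regularity condition on that tensor. They also noticed that the Gaussian curve can have local maxima when the labels are noisy. Their formulas take a data distribution to a curve. They leave open which curves arise, and how much of the shape of the Gaussian curve survives in the other two settings.

In this paper we give limits on the shape in all three settings, with examples that attain them.

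### 1.1 Our Contributions

- For Gaussian features, we show that all the rises of a learning curve share one finite budget, which can be spent in any way (Theorem 1).
- For arbitrary features, we identify all late-time shapes of bounded learning curves. They are the nonnegative band-limited functions of $\log^2t$, with an explicit bandwidth (Theorems 2 and 3).
- We find the largest possible number of peaks in $T$ steps, including the leading constant (Theorem 4).
- We show that the regularity condition permits exactly a logarithmic factor more peaks than the Gaussian model (Theorem 5).

## 2 Related Work

Test error that rises and falls with training time was documented by Nakkiran et al. (2020). It has been explained in linear and random feature models trained on a fixed sample (Heckel & Yilmaz, 2021; Bodin & Macris, 2021; Pezeshki et al., 2022). There the mechanism is overfitting at different time scales, which is absent in one pass. Loog et al. (2019) showed that the risk of empirical risk minimization can be non-monotone in the sample size.

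The closest realization result that we know is that of Chen et al. (2021). They design the ascents and descents of the risk of linear regression as a function of the number of features, choosing a new feature distribution at each step of the curve. Greenbaum et al. (1996) showed that GMRES can have any nonincreasing residual curve. Our problem differs in that one fixed random update is repeated throughout, which limits how fast the curve can oscillate. We know of no earlier sharp bound on the number of peaks for one-pass SGD.

The second moment operator of SGD and its stability threshold were studied by Défossez & Bach (2015) and Mulayoff & Michaeli (2024). Convolution formulas for the loss appear in Paquette et al. (2021), Varre et al. (2021) and Velikanov et al. (2023). The last of these also shows that spectral data do not determine the loss. Our results quantify the freedom that remains.

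Our analytic tools are classical. They are Akhiezer's factorization theorem (see Boas, 1954), Blaschke products, the Rademacher–Menshov dyadic argument, and the Hilbert matrix example for triangular truncation (Kwapień & Pełczyński, 1970).

## 3 Problem Definition and Setup

A problem is a distribution of features $\psi\in\mathbb R^N$ and labels $y$, together with a learning rate $\eta$. We allow $N=\infty$ and assume $\langle|\psi|^4\rangle<\infty$, where brackets denote averages. Starting from $w_0=0$, SGD draws $m$ fresh samples per step:

$$w_{t+1}=w_t-\frac\eta m\sum_{\mu=1}^m\psi_{t,\mu}\,(w_t\cdot\psi_{t,\mu}-y_{t,\mu}).$$

The learning curve is $L_t=\langle(w_t\cdot\psi-y)^2\rangle$, averaged over the training samples and an independent test point. Write $\Sigma=\langle\psi\psi^\top\rangle$, with eigenvalues $\lambda_k$, and $H=\frac1m\sum_\mu\psi_\mu\psi_\mu^\top$.

Let $\eta_{\max}$ be the largest learning rate at which the map $X\mapsto\langle(I-\eta H)X(I-\eta H)\rangle$ has spectral radius at most one. Throughout, we fix $m\ge1$ and $\theta\in(0,1)$. A problem is **admissible** if $\langle y^4\rangle\le1$ and $\eta\le\theta\eta_{\max}$. The second condition is equivalent to

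$$\eta\,\langle\operatorname{Tr}(HXHX)\rangle\le2\theta\operatorname{Tr}(\Sigma X^2)\quad\text{for all symmetric }X.\tag{1}$$

The first condition sets the scale of the loss and holds for $\pm1$ labels. The labels need not be linear in the features.

The **number of $\delta$-peaks**, $P_\delta(T)$, is the largest $n$ for which there are times $0\le t_0<\dots<t_{2n}\le T$ with

$$L_{t_{2i-1}}\ge\delta+\max(L_{t_{2i-2}},L_{t_{2i}}),\qquad i=1,\dots,n.$$

We measure late times on the clock

$$s(t)=\Big(\frac{\log t}{2\pi}\Big)^2 .$$

Near time $t$, one unit of $s$ lasts about $2\pi^2t/\log t$ steps.

Finally, $\mathcal B_\omega$ is the set of bounded functions $f:\mathbb R\to[0,\infty)$ that extend to entire functions of exponential type at most $2\pi\omega$. By the Paley–Wiener theorem, these are the bounded nonnegative functions with no frequency above $\omega$ cycles per unit.

## 4 Sharp Limits on the Shape of Learning Curves

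### 4.1 Gaussian Features

We call a problem Gaussian if $\psi\sim\mathcal N(0,\Sigma)$ and $y$ is a linear function of $\psi$ plus independent centered noise.

**Theorem 1.** *Every admissible Gaussian problem with $L_0>0$ satisfies*

$$\prod_{t\ge0}\max\Big(1,\frac{L_{t+1}}{L_t}\Big)\le\frac1{1-\theta},\qquad\sum_{t\ge0}(L_{t+1}-L_t)_+\le\frac{\theta L_0}{1-\theta}.$$

*Conversely, let $\ell_0,\dots,\ell_n>0$ satisfy $\ell_0\le1/2$ and $\prod_j\max(1,\ell_j/\ell_{j-1})<1/(1-\theta)$. Then admissible Gaussian curves pass arbitrarily close to these values, in order. In particular, the largest possible value of $\sup_TP_\delta(T)$ is $\Theta(1/\delta)$ as $\delta\to0$.*

The proof is in Appendix B. It shows that every Gaussian curve is a nonincreasing sequence times the increasing curve of a problem whose labels are pure noise.

### 4.2 Arbitrary Feature Distributions

#### 4.2.1 Power-Law Features with Two Outliers

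Take $\psi\sim\mathcal N(0,\operatorname{diag}(k^{-b}))$ and $y=\sum_kv_k\psi_k$, with $v_k>0$ and $\lambda_kv_k^2\propto k^{-a}$, scaled so that $\langle y^4\rangle=1$. For small $\eta$, Bordelon & Pehlevan obtain $L_t\sim t^{-\beta}$ with $\beta=(a-1)/b$. We contaminate this model with two examples, $(p^{-1/4}z_1,0)$ and $(p^{-1/4}z_2,0)$, each drawn with probability $p$. As $p\to0$, they leave the second moments unchanged and add $z_1^{\otimes4}+z_2^{\otimes4}$ to the fourth moment tensor.

**Theorem 2.** *Let $1<b\le4$, $0<\beta<1/2$ and $\eta\sum_kk^{-b}\le\theta/4$. Let $f\in\mathcal B_\omega$ with $0<\omega<1-2\beta$, and let $\epsilon>0$. There are vectors $z_1,z_2$ and a time $t_*$ such that, for every $T$ and all sufficiently small $p$, the contaminated problem is admissible and*

$$|L_t-f(s(t))|\le\epsilon\qquad\text{for all }t_*\le t\le T.$$

*The time $t_*$ depends on $f$ only through $\omega$ and $\|f\|_\infty$.*

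The proof is in Appendix C, and we sketch the mechanism here. The mean prediction $z_j\cdot\langle w_t\rangle$ on an outlier is a signed sum of decaying exponentials, so it can oscillate. The outlier feeds the square of this prediction into the top eigendirection as gradient noise, where it appears in the test loss. Stability allows coefficients of total size almost $t^{1/4-\beta/2}$ at decay rate $1/t$. An oscillation $\cos(\Omega\log t)$ needs coefficients of size about $e^{\pi\Omega/2}$. So $\Omega$ can grow in proportion to $\log t$, which explains the clock $s$.

#### 4.2.2 The Band Limit

No feature distribution does better. Call $f:\mathbb R\to\mathbb R$ a **limit shape** if there are admissible problems with curves $L^{(i)}$, and times $\tau_i\to\infty$, with two properties:

1. $L^{(i)}_t$ is bounded uniformly over $i$ and $t\in[\tau_i^{1/2},\tau_i^2]$.
2. For each real $u$, $L^{(i)}_{\lfloor t\rfloor}\to f(u)$, where $t\ge1$ solves $s(t)=s(\tau_i)+u$.

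**Theorem 3.** *The set of limit shapes is exactly $\mathcal B_1$.*

The count of peaks needs no boundedness assumption.

**Theorem 4.** *For every fixed $\delta>0$, as $T\to\infty$,*

$$\sup_{\text{admissible problems}}P_\delta(T)=(1+o(1))\,\frac{\log^2T}{4\pi^2}.$$

Both theorems are proved in Appendix E, using a bound on the loss at complex times from Appendix D. They have three immediate consequences.

- A smaller learning rate or a larger fixed batch does not restrict the possible shapes, since neither $\theta$ nor $m$ enters the answer.
- The fourth moment tensor has on the order of $N^4$ free parameters, but the count of peaks is bounded uniformly in $N$. A rank-two change of the Gaussian tensor is already asymptotically extremal.
- Second moments and stability alone cannot justify a Gaussian approximation to the shape. The second moments in Theorem 2 converge to those of one fixed Gaussian model, whatever $f$ is.

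### 4.3 Features with Regular Fourth Moments

The regularity condition of Bordelon & Pehlevan is

$$\langle\psi\psi^\top G\psi\psi^\top\rangle\preceq(\alpha+1)\Sigma G\Sigma+\alpha\,\Sigma\operatorname{Tr}(\Sigma G)\quad\text{for all }G\succeq0.\tag{2}$$

Gaussian features satisfy it with $\alpha=1$.

**Theorem 5.** *Fix $\alpha>1$. Every admissible problem satisfying (2) obeys, for all times $t_0<\dots<t_n$,*

$$\sum_{j=1}^n|L_{t_j}-L_{t_{j-1}}|\le C(\alpha,m,\theta)\log(2n).$$

*Over such problems, the largest possible value of $\sup_TP_\delta(T)$ is $\Theta(\delta^{-1}\log(1/\delta))$ as $\delta\to0$. This order is attained by mixtures of two centered Gaussians with noise-free linear labels.*

The proof is in Appendix F. Regularity therefore rules out persistent oscillation. However, the uniform bound on the total rise in Theorem 1 fails for every $\alpha>1$.

## 5 Conclusion

The three settings in which Bordelon & Pehlevan analyzed SGD allow three different amounts of oscillation.

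| Features | Largest number of $\delta$-peaks |
|---|---|
| Gaussian | $\Theta(1/\delta)$ over all time |
| Regular fourth moments | $\Theta(\delta^{-1}\log(1/\delta))$ over all time |
| Arbitrary | $(1+o(1))\log^2T/(4\pi^2)$ in $T$ steps |

These results concern the expected loss. In Theorem 2 the outlier probability depends on the horizon, and the oscillation is carried by rare runs. We have not determined the sharp count when $\eta|\psi|^2$ is uniformly bounded but (2) fails, or when $m$ or $\theta$ varies with $T$.

## A Decomposition of the Loss

Replacing $\psi$ by $\sqrt\eta\,\psi$ sets $\eta=1$ without changing the loss. We do this in all appendices and work in an eigenbasis of $\Sigma$. Constants $C$ may depend on $m$, $\theta$ and the fixed parameters of the statement being proved, but never on $N$.

For upper bounds we may take $N$ finite and $\Sigma$ invertible. Indeed, truncating $\psi$ to its leading eigendirections preserves each hypothesis, and the truncated losses converge at every fixed $t$.

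On symmetric matrices with the trace inner product, define the self-adjoint operators

$$\mathcal SX=\Sigma X+X\Sigma,\qquad\mathcal MX=\langle HXH\rangle,\qquad\mathcal G=\mathcal S-\mathcal M,\qquad\mathcal A=I-\mathcal G .$$

Thus $\mathcal AX=\langle(I-H)X(I-H)\rangle$, and

$$\operatorname{Tr}(X\mathcal MX)=\Big(1-\frac1m\Big)\operatorname{Tr}(\Sigma X\Sigma X)+\frac1m\langle(\psi^\top X\psi)^2\rangle.\tag{3}$$

Condition (1) says $\mathcal M\preceq\theta\mathcal S$, so $\mathcal G\succeq(1-\theta)\mathcal S$. We use the norms $\|X\|_\pm^2=\operatorname{Tr}(X\mathcal S^{\pm1}X)$. Note that $\|\Sigma\|_-^2=\operatorname{Tr}\Sigma/2$.

**Lemma 1.** *For an admissible problem:*

*(i) $\operatorname{Tr}\Sigma\le2\theta m$, every $\lambda_k\le2\theta$, and the spectrum of $\mathcal A$ lies in $[-1+2(1-\theta)^2,1]$.*

*(ii) If $X,Y\succeq0$, the numbers $\operatorname{Tr}(X\mathcal A^nY)$, $n\ge0$, are nonnegative. Their sum is at most $\|X\|_-\|Y\|_-/(1-\theta)$, and the $n$-th is at most $C\|X\|_-\|Y\|_-/(n+1)$.*

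*Proof.* Taking $X=I$ in (1) gives $(\operatorname{Tr}\Sigma)^2/m\le2\theta\operatorname{Tr}\Sigma$. Taking $X=e_ke_k^\top$ gives $\lambda_k^2\le2\theta\lambda_k$.

The operator $\mathcal A'=I-\mathcal S/\theta+\mathcal M/\theta^2$ corresponds to learning rate $1/\theta$. It preserves positive semidefiniteness and satisfies $\mathcal A'\preceq I$. Splitting $X$ into positive and negative parts gives $|\operatorname{Tr}(X\mathcal A'X)|\le\operatorname{Tr}(|X|\mathcal A'|X|)$, so $\mathcal A'\succeq-I$. Since $\mathcal S\preceq4\theta I$,

$$\mathcal A=(1-\theta)^2I+\theta(1-\theta)(2I-\mathcal S/\theta)+\theta^2\mathcal A'\succeq\big(2(1-\theta)^2-1\big)I.$$

For (ii), nonnegativity holds because $\mathcal A$ preserves positive semidefiniteness. The two bounds follow from $\sum_n\mathcal A^n=\mathcal G^{-1}\preceq\mathcal S^{-1}/(1-\theta)$ and from the following consequence of (i):

$$\|\mathcal G^j\mathcal A^n\|\le C(n+1)^{-j},\qquad j=1,2,3.\tag{4}$$

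∎

Put $\phi_k=\psi_k/\sqrt{\lambda_k}$ and write $y=y_\perp+\sum_kc_k\phi_k$, where $\langle y_\perp\psi\rangle=0$ and $\sum_kc_k^2\le1$. The mean iterate $\bar w_t$ follows gradient descent. Its residual and loss are

$$r_t=y-\bar w_t\cdot\psi=y_\perp+\sum_kc_k(1-\lambda_k)^t\phi_k,\qquad F_t=\langle r_t^2\rangle .$$

The fluctuation $w_t-\bar w_t$ is centered and independent of the next batch. Its covariance therefore obeys $V_{t+1}=\mathcal AV_t+\frac1m\operatorname{Cov}(r_t\psi)$. Since $L_t=F_t+\operatorname{Tr}(\Sigma V_t)$,

$$L_t=F_t+\sum_{n<t}Q_{\mathcal A^n\Sigma}(r_{t-1-n},r_{t-1-n}),\tag{5}$$

where

$$Q_W(f,g)=\frac1m\Big(\langle fg\,\psi^\top W\psi\rangle-\langle f\psi\rangle^\top W\langle g\psi\rangle\Big).$$

## B Proof of Theorem 1

**Upper bounds.** Let $v$ be the target weights and $\sigma^2$ the noise variance, and put $q_k=(1-\lambda_k)^2+\lambda_k^2/m$. Wick's theorem gives the recursion of Bordelon & Pehlevan,

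$$\langle(w_{t+1,k}-v_k)^2\rangle=q_k\langle(w_{t,k}-v_k)^2\rangle+\lambda_kL_t/m .$$

Hence $L_t=f_t+\sum_{i<t}K_{t-1-i}L_i$, with $f_t=\sigma^2+\sum_kc_k^2q_k^t$ and $K_n=\frac1m\sum_k\lambda_k^2q_k^n$. The solution is $L_t=\sum_{n\le t}u_nf_{t-n}$, where

$$u_0=1,\qquad u_n=\tfrac1m\lambda^\top A^{n-1}\lambda\quad(n\ge1),\qquad A=\operatorname{diag}(q)+\tfrac1m\lambda\lambda^\top .$$

The matrix $A$ is the restriction of $\mathcal A$ to diagonal matrices, so $0\preceq A\preceq I$. It follows that $q_k\le1$ and $u_1\le1$, and that both $f$ and $u$ are nonincreasing.

The partial sums $S_t=\sum_{n\le t}u_n$ are therefore concave, hence log-concave. By Lemma 1,

$$S_\infty\le1+\frac{\operatorname{Tr}\Sigma}{2m(1-\theta)}\le\frac1{1-\theta}.$$

The sequence $f$ is a nonnegative mixture of the indicators $1\{t<n\}$, $1\le n\le\infty$. So $L_t$ is a mixture of the sequences $S_t-S_{t-n}$, where $S=0$ at negative indices. By log-concavity, $S_{t-n}/S_t$ is nondecreasing in $t$. Thus $L_t/S_t$ is nonincreasing. This gives $L_{t+1}/L_t\le S_{t+1}/S_t$ and $L_{t+1}-L_t\le L_0u_{t+1}$, which prove both bounds.

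**Converse.** Put $h_j=\prod_{i\le j}\max(1,\ell_i/\ell_{i-1})$, $g_j=\ell_j/h_j$ and $U_j=1-1/h_j$. Then $g_j$ is nonincreasing and $0=U_0\le\dots\le U_n<\theta$.

For $j=1,\dots,n$, give $\Sigma$ the eigenvalue $\epsilon^j$ with multiplicity $1+\lfloor2m(U_j-U_{j-1})\epsilon^{-j}\rfloor$. Give the target power $g_{j-1}-g_j$ in that eigenspace, and add Gaussian noise of variance $g_n$. Then $\langle y^4\rangle=3\ell_0^2\le1$. Also

$$\operatorname{Tr}(X\mathcal MX)\le(2\epsilon+\operatorname{Tr}\Sigma/m)\operatorname{Tr}(\Sigma X^2),$$

and $\operatorname{Tr}\Sigma/m\to2U_n<2\theta$ as $\epsilon\to0$. So the problem is admissible for small $\epsilon$.

At times $t$ comparable to $t_j=\lfloor\epsilon^{-j-1/2}\rfloor$, we have $f_t\to g_j$ and $\sum_{i<t}K_i\to U_j$. The $l$-fold convolution of $K$ then has mass tending to $U_j^l$ up to time $t$, and its total mass is at most $\theta^l$. Hence $S_t\to1/(1-U_j)=h_j$.

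In $L_{t_j}=\sum_iu_if_{t_j-i}$, the indices $i>t_j/2$ thus carry vanishing mass, and $L_{t_j}\to h_jg_j=\ell_j$. Letting $\ell_j$ alternate between $1/2$ and $1/2+2\delta$ gives order $1/\delta$ peaks. ∎

## C Proof of Theorem 2

We use three classical facts about an entire function $g$ of exponential type at most $\tau$ that is bounded on $\mathbb R$ (Boas, 1954, Chapters 6, 7 and 11):

- $|g(z)|\le\|g\|_\infty e^{\tau|\operatorname{Im}z|}$.
- $\|g'\|_\infty\le\tau\|g\|_\infty$ (Bernstein).
- If $g\ge0$ on $\mathbb R$, then $g=|h|^2$ on $\mathbb R$ for an entire $h$ of type at most $\tau/2$ (Akhiezer).

Taking real and imaginary parts in the last fact gives $f=g_1^2+g_2^2$, where each $g_j$ is real on $\mathbb R$ and has type at most $\pi\omega$.

Write $\Lambda$ for the rescaled Gaussian covariance, so $\operatorname{Tr}\Lambda\le\theta/4$, and $\mathcal A_0$ for its operator $\mathcal A$. Below, all constants and rates of convergence depend on $f$ only through $\omega$ and $\|f\|_\infty$.

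**Step 1: a mixture of exponentials.** Fix $g\in\{g_1,g_2\}$ and set $h(z)=g(s(1+z))$, using the principal logarithm. We have

$$\operatorname{Im}s(1+z)=\frac{\log|1+z|\,\arg(1+z)}{2\pi^2}.$$

Choose $\varphi\in(\pi/2,3\pi/4)$ so close to $\pi/2$ that

$$\gamma:=\frac{\omega\varphi}{2\pi}<\frac{1-2\beta}4 .$$

On the sector $|\arg(z+\frac12)|\le\varphi$, we then have $|h(z)|\le C(1+|z|)^\gamma$. Let $\Gamma$ be its boundary, oriented upward. For $t\ge0$, Cauchy's formula gives

$$h(t)-h(0)=\frac1{2\pi i}\int_\Gamma h(z)\Big(\frac1{t-z}+\frac1z\Big)dz .$$

On $\Gamma$ we have $\operatorname{Re}z\le-\frac12$, so $1/(t-z)=\int_0^\infty e^{-x(t-z)}dx$. By Fubini's theorem,

$$h(t)=h(0)+\int_0^\infty(1-e^{-xt})\rho(x)\,dx,\qquad\rho(x)=-\frac1{2\pi i}\int_\Gamma h(z)e^{xz}dz.\tag{6}$$

The function $\rho$ is real. Integrating along the two rays gives $|\rho(x)|\le Ce^{-x/2}(x^{-1}+x^{-1-\gamma})\le Cx^{-1-\gamma}$.

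**Step 2: the outliers.** Let $\kappa_n=(\mathcal A_0^n\Lambda)_{11}$ and $\kappa=\sum_n\kappa_n$. The Gaussian model is admissible by the estimate in Step 3, so $0<\kappa<\infty$ by Lemma 1. For a small $\nu>0$, put $R=\sqrt{m/(\kappa\nu^2)}$.

Let $x_k=-\log(1-\lambda_k)\asymp k^{-b}$. For a large $K$ and $k\ge K$, set $d_k=R\int_{x_{k+1}}^{x_k}\rho$. Then $|d_k|\le CRk^{b\gamma-1}$. Replacing $x$ by $x_k$ in the exponential on each of these cells changes (6) by at most

$$C\sum_kk^{b\gamma-2}\,tx_ke^{-tx_{k+1}}\le C(1+t)^{\gamma-1/b}.$$

This tends to zero because $\gamma<1/4\le1/b$.

The rest of (6) consists of $h(0)$ and the integral over $x>x_K$. As $t\to\infty$, it converges exponentially to a constant $h_K=O(K^{b\gamma})$. Add $(Rh_K-\nu v_1)/K$ to $d_k$ for each $K\le k<2K$. We still have $|d_k|\le C_\nu k^{b\gamma-1}$, with $C_\nu$ independent of $K$. Define

$$z=\nu e_1+z',\qquad z'=\sum_{k\ge K}\frac{d_k}{v_k}e_k .$$

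In the Gaussian model $\bar w_{t,k}=v_k(1-e^{-x_kt})$, so

$$z\cdot\bar w_t=R\,g(s(1+t))+o(1)\qquad(t\to\infty).\tag{7}$$

Let $J(z)=\sum_kz_k^2/\sqrt{\lambda_k}$. Since $\lambda_j+\lambda_k\ge2\sqrt{\lambda_j\lambda_k}$, we have $\|zz^\top\|_-^2\le J(z)^2/2$. Since $v_k^2\asymp k^{b-a}$,

$$J(z')\le C_\nu\sum_{k\ge K}k^{-1+b(2\gamma+\beta-1/2)} .$$

The series converges by the choice of $\gamma$. Choose $K$ so that $J(z')\le\nu^4$, which gives $J(z)\le C\nu^2$. Carrying this out for $g_1$ and $g_2$ defines $z_1$ and $z_2$. Write $Z_j=z_jz_j^\top$.

**Step 3: admissibility.** The outliers have label zero, so $\langle y^4\rangle\le1$. The contaminated second moment matrix is $\Sigma_p=(1-2p)\Lambda+\sqrt p\,(Z_1+Z_2)$. The Gaussian samples and the outliers satisfy, respectively,

$$\langle(\psi^\top X\psi)^2\rangle\le3\operatorname{Tr}\Lambda\operatorname{Tr}(\Lambda X^2),\qquad(z_j^\top Xz_j)^2\le J(z_j)^2\operatorname{Tr}(\Lambda X^2).$$

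By (3),

$$\operatorname{Tr}(X\mathcal MX)\le\big(4\operatorname{Tr}\Lambda+C\nu^4+C\sqrt p\big)\operatorname{Tr}(\Sigma_pX^2).$$

So (1) holds for small $\nu$ and $p$.

**Step 4: the loss.** As $p\to0$, the second moment operator converges to

$$\mathcal AX=\mathcal A_0X+\frac1m\sum_jZ_j\operatorname{Tr}(Z_jX).$$

Since $\Sigma_p\succeq(1-2p)\Lambda$, the bounds of Lemma 1(ii) pass to this limit. At fixed $t$, formula (5) converges to

$$L_t^*=F_t+\sum_{n<t}Q_{\mathcal A^n\Lambda}(r_{t-1-n},r_{t-1-n})+\frac1m\sum_{j=1}^2\sum_{n<t}K_j(n)\,(z_j\cdot\bar w_{t-1-n})^2 .$$

Here $F,Q,r,\bar w$ are those of the Gaussian model, and $K_j(n)=\operatorname{Tr}(Z_j\mathcal A^n\Lambda)$.

The kernels $K_j(n)$ and $\operatorname{Tr}(\Lambda\mathcal A^n\Lambda)$ have bounded mass, and their entries are at most $C/(n+1)$. Convolving such a kernel with a sequence tending to zero gives a sequence tending to zero, uniformly over these kernels. We have $F_t\to0$, and $0\le Q_W(r_i,r_i)\le3F_i\operatorname{Tr}(\Lambda W)$ for $W\succeq0$. With (7), this gives

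$$L_t^*=\frac1{\kappa\nu^2}\sum_{j=1}^2\sum_{n<t}K_j(n)\,g_j(s(t-n))^2+o(1).\tag{8}$$

Next expand

$$\mathcal A^n=\mathcal A_0^n+\sum_{i+l=n-1}\mathcal A^i(\mathcal A-\mathcal A_0)\mathcal A_0^l .$$

Every term preserves positive semidefiniteness, and $\mathcal A_0^n\Lambda$ is diagonal. Hence $K_j(n)\ge\nu^2\kappa_n$. By Lemma 1(ii),

$$\sum_n\big(K_j(n)-\nu^2\kappa_n\big)\le CJ(z_j')+C\max_lJ(z_l)^3\le C\nu^4 .$$

For fixed $n$, Bernstein's inequality gives $f(s(t-n))-f(s(t))\to0$. Therefore (8) yields

$$|L_t^*-f(s(t))|\le C\nu^2\|f\|_\infty+o(1).$$

Choose $\nu$ and then $t_*$ so that the right side is at most $\epsilon/2$ for $t\ge t_*$. Given $T$, all sufficiently small $p$ satisfy $|L_t-L_t^*|\le\epsilon/2$ for $t\le T$. ∎

## D The Loss at Complex Times

**Lemma 2.** *For every admissible problem there is an entire function $\Phi$, real on $\mathbb R$, such that for each $\varphi<\pi/2$,*

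$$|\Phi(z)|\le C_\varphi(1+|z|)^{1/2}\log(2+|z|)\qquad\text{for }|\arg z|\le\varphi,\tag{9}$$

$$|\Phi(t)-L_{\lfloor t\rfloor}|\le Ct^{-1/2}\log t\qquad\text{for }t\ge2.\tag{10}$$

*The constants are uniform over admissible problems.*

*Proof.* **Two consequences of stability.** Write $\|\cdot\|_q$ for the $L^q$ norm over the data. By (1) and (3), $\|\psi^\top W\psi\|_2^2\le m\|W\|_+^2$. Also $|\Sigma^{-1/2}\langle f\psi\rangle|\le\|f\|_2$ and $\operatorname{Tr}(\Sigma W\Sigma W)\le\|W\|_+^2$. Each of the two terms of $Q_W$ thus obeys the bound

$$|Q_W(f,g)|\le C\|W\|_+\|f\|_4\|g\|_4.\tag{11}$$

Taking $W=uu^\top$ gives $\|u\cdot\psi\|_4^4\le2m|u|^2\,u^\top\Sigma u$. For any function $h$, the choice $u_k=c_kh(\lambda_k)/\sqrt{\lambda_k}$ then gives

$$\Big\|\sum_kc_kh(\lambda_k)\phi_k\Big\|_4^4\le C\,\sup_k|h(\lambda_k)|^2\;\sup_k\frac{|h(\lambda_k)|^2}{\lambda_k}.\tag{12}$$

Both bounds extend to complex arguments by separating real and imaginary parts.

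**Proof of (9).** Let $\Phi(z)=e^{-z}\sum_tL_tz^t/t!$. For $z>0$, this is the loss when steps are taken at the times of a unit-rate Poisson process. For that process the mean residual is $r(z)=y_\perp+\sum_kc_ke^{-\lambda_kz}\phi_k$, and the covariance solves

$$V'=-\mathcal GV+\tfrac1m\operatorname{Cov}(r\psi)+\langle r\psi\rangle\langle r\psi\rangle^\top .$$

Put $\tilde Q_W(f,g)=Q_W(f,g)+\langle f\psi\rangle^\top W\langle g\psi\rangle$, which also satisfies (11). Then

$$\Phi(z)=\langle r(z)^2\rangle+\int_0^z\tilde Q_{e^{-u\mathcal G}\Sigma}\big(r(z-u),r(z-u)\big)\,du .$$

Both sides are entire, so the identity holds for complex $z$, with the integral along a segment and the forms extended bilinearly.

For $\operatorname{Re}z\ge0$, we have $|1-e^{-\lambda z}|\le\min(2,\lambda|z|)$. So (12) and $\|y\|_4\le1$ give $\|r(z)\|_4\le C(1+|z|)^{1/4}$. Moreover,

$$\|e^{-u\mathcal G}\Sigma\|_+\le C\|\mathcal Ge^{-u\mathcal G}\|\,\|\Sigma\|_-\le\frac C{1+\operatorname{Re}u}.$$

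Integrating proves (9).

**Proof of (10).** Let $\nabla$ be the forward difference. For $j=0,1,2$, (4) and (12) give

$$\|\nabla^j\mathcal A^n\Sigma\|_+\le C(1+n)^{-1-j},\qquad\|\nabla^jr_i\|_4\le C(1+i)^{1/4-j}.$$

In (12) we used $h=1-(1-\lambda)^i$ for $j=0$ and $h=\lambda^j(1-\lambda)^i$ otherwise, together with $\lambda\le2\theta$.

The sum in (5) is a convolution $a*b$ of the matrices $a_n=\mathcal A^n\Sigma$ with the functionals $b_i:W\mapsto Q_W(r_i,r_i)$. By (11) and the product rule, $\nabla^jb_i$ has dual norm at most $C(1+i)^{1/2-j}$.

Fix a large $t$. Take a cutoff $\chi$ equal to one below $t/3$ and zero above $2t/3$, with $|\nabla^j\chi|\le Ct^{-j}$. Then

$$\nabla^2(a*b)=(\chi a)*\nabla^2b+\nabla^2\big((1-\chi)a\big)*b .$$

At time $t$, the first term is $O(t^{-3/2}\log t)$ and the second is $O(t\cdot t^{-3}\cdot t^{1/2})$. Since $|\nabla^2F_t|\le Ct^{-2}$,

$$|\nabla^2L_t|\le C(1+t)^{-3/2}\log(2+t).$$

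For integer $t$, $\Phi(t)$ is the mean of $L_M$, where $M$ is Poisson with mean $t$. Expand $L_M$ to first order about $t$. The linear term has mean zero. The variance of $M$ is $t$, and the event $M<t/2$ has exponentially small probability. Hence $|\Phi(t)-L_t|\le Ct^{-1/2}\log t$.

Cauchy's estimate and (9) give $|\Phi'(t)|\le Ct^{-1/2}\log t$, which covers non-integer $t$. ∎

## E Proof of Theorems 3 and 4

Put $\Psi(\zeta)=\Phi(e^\zeta)$ and fix $\varphi<\pi/2$. By (9), and by Cauchy's estimate in a slightly wider strip, for $X\ge1$ we have

$$\big(|\Psi(\zeta)|+|\Psi'(\zeta)|\big)\,\big|e^{-(\zeta-X)^2}\big|\le C_\varphi Xe^{X/2}\qquad\text{for }|\operatorname{Im}\zeta|\le\varphi.\tag{13}$$

### E.1 Limit Shapes

Let $f$ be a limit shape and put $X_i=\log\tau_i$. On the real line, $|\Psi_i(x)|e^{-(x-X_i)^2}\le B$ for some $B\ge1$ independent of $i$. For $|x-X_i|\le X_i/3$ this follows from (10) and the boundedness assumption, and elsewhere it follows from (9). The three lines theorem and (13) give

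$$\big|\Psi_i(\zeta)e^{-(\zeta-X_i)^2}\big|\le B\big(C_\varphi X_ie^{X_i/2}\big)^{|\operatorname{Im}\zeta|/\varphi}.$$

For $u$ in a compact subset of $\mathbb C$, substitute

$$\zeta_i(u)=2\pi\sqrt{s(\tau_i)+u}=X_i+\frac{2\pi^2u}{X_i}+O(X_i^{-3}).$$

This yields $|\Psi_i(\zeta_i(u))|\le(B+o(1))e^{\pi^2|\operatorname{Im}u|/\varphi}$. By Montel's theorem, a subsequence converges to an entire function, which equals $f$ on $\mathbb R$ by (10). Letting $\varphi\to\pi/2$ gives $|f(u)|\le Be^{2\pi|\operatorname{Im}u|}$. Losses are nonnegative, so $f\in\mathcal B_1$.

Conversely, let $f\in\mathcal B_1$. For $i\ge2$, apply Theorem 2 with $b=2$, $\beta=1/(4i)$, $\omega=1-1/i$ and $\epsilon=1/i$ to the function $u\mapsto f(\omega(u-s(\tau_i)))$. The time $t_*$ does not depend on the shift. We may therefore take $\tau_i\ge\max(i,t_*^2)$ and $T=\tau_i^2$. The resulting curves have limit shape $f$. ∎

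### E.2 Counting Peaks

**Lower bound.** Fix $\omega<1$, and take $b=2$ and $\beta<(1-\omega)/2$. Apply Theorem 2 to $f(u)=\delta(1+\cos2\pi\omega u)$ with $\epsilon=\delta/4$. Since $s(t+1)-s(t)\to0$, this gives $P_\delta(T)\ge\omega s(T)-O(1)$. Now let $\omega\to1$.

**Upper bound.** Take times $t_0<\dots<t_{2n}$ as in the definition of $P_\delta(T)$. Fix a large $\ell$. Suppose that $k+1$ of these times have logarithms in $[X,X+\ell]$, where $X$ is so large that the error in (10) is below $\delta/4$.

By the mean value theorem, there are points $x_1<\dots<x_k$ in this window at which $\Psi'$ alternates in sign and $|\Psi'|\ge\delta/(2\ell)$. So $\Psi'$ has a zero $\xi_j$ in each interval $(x_j,x_{j+1})$.

The function $\tanh(\pi(\zeta-\xi_j)/4\varphi)$ has modulus one on the boundary of the strip $|\operatorname{Im}\zeta|\le\varphi$, and its only zero inside is $\xi_j$. Divide $\Psi'(\zeta)e^{-(\zeta-X)^2}$ by the product of these functions. The quotient is bounded and analytic, so the maximum principle and (13) give, for each $i$,

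$$\sum_{j=1}^{k-1}G(|x_i-\xi_j|)\le\frac X2+\log X+C_{\ell,\delta,\varphi},\qquad G(x)=\log\coth\frac{\pi x}{4\varphi}.\tag{14}$$

The function $G$ is positive, decreasing and convex. From $\log\coth u=2\sum_{l\text{ odd}}e^{-2lu}/l$, we get $\int_0^\infty G=\pi\varphi/2$.

The $l$-th zero to the right of $x_i$ lies within $x_{i+l}-x_i$ of it, and similarly on the left. Also $\sum_i(x_{i+l}-x_i)\le l\ell$. By Jensen's inequality, the sum over $i$ of the left side of (14) is at least

$$2\sum_{l=1}^{k-1}\sum_{i=1}^{k-l}G(x_{i+l}-x_i)\ge2\sum_{l=1}^{k-1}(k-l)\,G\Big(\frac{l\ell}{k-l}\Big).$$

Assume $k\ge\sqrt X$, since otherwise the bound (15) below holds trivially for large $X$. Keep only the terms $l\le k/\sqrt\ell$, and put $c=1-\ell^{-1/2}$ and $h=\ell/(ck)$. The last sum is at least

$$2ck\sum_{l\le k/\sqrt\ell}G(lh)\ge\frac{2c^2k^2}\ell\int_h^{\sqrt\ell}G .$$

As $X\to\infty$ we have $h\to0$. Comparing with (14),

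$$k\le(1+o(1))\,\frac{\ell X}{4c^2\int_0^{\sqrt\ell}G}.\tag{15}$$

The denominator tends to $\pi^2$ as $\ell\to\infty$ and $\varphi\to\pi/2$. Given $\epsilon>0$, we can thus fix $\ell$ and $\varphi$ so that every sufficiently late window contains at most $(1+\epsilon)\ell X/\pi^2$ of the times, uniformly over admissible problems. The earlier windows contain a bounded number of integer times. Summing over $X=\ell,2\ell,\dots$ up to $\log T$ gives

$$2n+1\le(1+\epsilon)\frac{\log^2T}{2\pi^2}+O(\log T).$$

Since $\epsilon$ is arbitrary, Theorem 4 follows. ∎

## F Proof of Theorem 5

### F.1 Upper Bound

Taking $G=uu^\top$ in (2) gives $\|u\cdot\psi\|_4\le C\|u\cdot\psi\|_2$. For $W\succeq0$, diagonalizing $W$ and using the triangle inequality gives $\|\psi^\top W\psi\|_2\le C\operatorname{Tr}(\Sigma W)$. The form $Q_W$ is positive semidefinite, so

$$|Q_W(f,g)|\le C\operatorname{Tr}(\Sigma W)\|f\|_4\|g\|_4 .$$

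We also have $\|r_t\|_4\le C$, and $\sum_l\operatorname{Tr}(\Sigma\mathcal A^l\Sigma)\le C$ by Lemma 1. In particular, $\sup_tL_t\le C$.

In (5), $F_t$ is nonincreasing and at most one. Each other term jumps once from zero and is then a shifted copy of $t\mapsto Q_W(r_t,r_t)$. It therefore suffices to prove the following claim.

*Claim.* If $Q$ is a symmetric bilinear form with $|Q(f,g)|\le\|f\|_4\|g\|_4$, then the variation of $Q(r_t,r_t)$ along any times $t_0<\dots<t_n$ is at most $C\log(2n)$.

Let $\Delta_j=r_{t_j}-r_{t_{j-1}}$. For a set $I$ of indices, define

$$\mu_k(I)=\sum_{j\in I}\big|(1-\lambda_k)^{t_j}-(1-\lambda_k)^{t_{j-1}}\big|,\qquad\mu(I)=\sum_kc_k^2\mu_k(I).$$

Since $\lambda_k\le2\theta$, we have $\mu_k(I)\le1/(1-\theta)$. So $\mu$ is additive with bounded total mass. The $\Delta_j$ are linear in $\psi$, so for any signs $\sigma_j$,

$$\Big\|\sum_{j\in I}\sigma_j\Delta_j\Big\|_4^2\le C\sum_kc_k^2\mu_k(I)^2\le C\mu(I).\tag{16}$$

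For suitable signs, the variation in the claim equals

$$2Q\Big(r_{t_0},\sum_j\sigma_j\Delta_j\Big)+\sum_j\sigma_jQ(\Delta_j,\Delta_j)+2\sum_{i<j}Q(\Delta_i,\sigma_j\Delta_j).$$

The first two terms are $O(1)$ by (16). In the third, each pair $i<j$ lies in the left and right halves $I_-,I_+$ of exactly one dyadic interval $I$. By (16), that interval contributes at most $C\sqrt{\mu(I_-)\mu(I_+)}\le C\mu(I)$. Each of the $\lceil\log_2n\rceil$ dyadic levels thus contributes $O(1)$, which proves the claim.

A curve with $P\ge1$ peaks now satisfies $2P\delta\le C\log(4P)$. Hence $P\le C\delta^{-1}\log(1/\delta)$ for small $\delta$.

### F.2 Lower Bound

Index the features by $0,1,\dots,n$. Define a symmetric matrix $Y$ by $Y_{00}=1$ and

$$Y_{ik}=\frac{(-1)^{\min(i,k)}}{\pi|i-k|}\qquad\text{for }i,k\ge1\text{ with }i-k\text{ odd},$$

with all other entries zero. For even $i\ge2$ and odd $k$, the entry equals $1/(\pi(k-i))$. Hilbert's inequality says that the matrix with off-diagonal entries $1/(k-i)$ and zero diagonal has norm at most $\pi$. Hence $\|Y\|\le1$.

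Fix $\rho\in(0,1/2]$ with $1+3\rho^2\le\alpha$. Draw a fair sign and then draw $\phi\sim\mathcal N(0,I\pm\rho Y)$ with that sign. Set

$$\psi_k=\sqrt{\lambda_k}\,\phi_k,\qquad\lambda_0=\theta/8,\qquad\lambda_k=\epsilon^k\ \ (k\ge1),\qquad y=(2n)^{-1/2}\sum_{k=1}^n\phi_k .$$

Then $\langle\phi\phi^\top\rangle=I$. For $G\succeq0$, Wick's theorem gives

$$\langle\phi\phi^\top G\phi\phi^\top\rangle=2G+I\operatorname{Tr}G+\rho^2\big(2YGY+Y\operatorname{Tr}(YG)\big)\preceq2G+(1+3\rho^2)I\operatorname{Tr}G .$$

So (2) holds. Also $\langle y^4\rangle\le3(1+\rho^2)/4<1$, and (3) gives $\operatorname{Tr}(X\mathcal MX)\le6\operatorname{Tr}\Sigma\operatorname{Tr}(\Sigma X^2)$. The problem is therefore admissible for small $\epsilon$.

Now fix $n$ and let $\epsilon\to0$. For $k\ge1$, the variance of $w_{t,k}$ satisfies

$$(V_{t+1})_{kk}\le(1-\lambda_k)^2(V_t)_{kk}+C\lambda_kL_t .$$

Since $\sup_tL_t\le C$, these variances are bounded. They contribute $O(\epsilon)$ to the loss, uniformly in $t$.

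The coordinate $w_{t,0}$ has mean zero, and the data law is invariant under $\psi_0\mapsto-\psi_0$. With $q=\langle(1-H_{00})^2\rangle<1$, this gives

$$(V_{t+1})_{00}=q\,(V_t)_{00}+\tfrac1m\langle\psi_0^2r_t^2\rangle+O(\epsilon).$$

Let $t_j=\lfloor\epsilon^{-j-1/2}\rfloor$. Throughout $[t_j/2,t_j]$, the residual $r_t$ converges to $(2n)^{-1/2}\sum_{k>j}\phi_k$. Averaging over the two mixture components,

$$\langle\psi_0^2r_t^2\rangle\to\lambda_0\Big(\frac{n-j}{2n}+\rho^2R_j\Big),\qquad R_j=\frac1{2n}\sum_{i,k>j}Y_{ik}.$$

With $\kappa=\lambda_0^2/(m(1-q))$, which does not depend on $n$, we obtain

$$L_{t_j}\to(1+\kappa)\frac{n-j}{2n}+\kappa\rho^2R_j .$$

Finally,

$$R_{j-1}-R_j=\frac{(-1)^j}{\pi n}\sum_{l\le n-j,\ l\text{ odd}}\frac1l .$$

For large $n$ and $j\le n/2$, the limiting increments of the loss therefore alternate in sign and have size at least $c\log n/n$, for some $c>0$. For small $\epsilon$, the curve has at least $n/4-2$ peaks of height $c\log n/(2n)$. Taking $n$ to be a small constant times $\delta^{-1}\log(1/\delta)$ completes the proof. ∎
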